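# A MEASURE ESTIMATE AND GENERIC OPTIMALITY CONDITIONS FOR DC PROGRAMS WITH INFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Mordukhovich and Nghia characterized the global minimizers of a difference of convex (DC) functions under infinitely many convex inequalities by a rule involving $\varepsilon$-subgradients and finitely supported multipliers. They assumed a closedness qualification condition (CQC), which says that a conjugate formula is exact at every dual vector. We drop this assumption and measure what is lost. In $\mathbb R^n$, the linear perturbations of the objective for which the rule fails have outer Lebesgue measure at most that of the vectors at which the conjugate formula fails. The estimate is sharp. It also holds in locally convex spaces, within a finite-dimensional dual subspace, when the subtracted function depends on finitely many continuous linear functionals. In $\mathbb R^n$ we then find the weakest qualification condition, of Abadie type, under which the rule holds for every subtracted function and almost every linear perturbation. For almost every perturbation the multipliers can then be chosen bounded on bounded ranges of $\varepsilon$, a property that can fail for particular perturbations even under the CQC. The part of the rule with $\varepsilon>0$ characterizes global optimality in $\mathbb R^n$ with no qualification condition, outside a set of perturbations of Hausdorff dimension at most $n-1$.

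**Keywords** Convex analysis · Differences of convex functions · Semi-infinite and infinite programming · Constraint qualifications · Optimality conditions · Generic properties

**Mathematics Subject Classification (2020)** 90C26 · 90C34 · 90C46 · 49J52

## 1 Introduction

We consider the family of *DC infinite programs*

$$\begin{cases}\text{minimize }\ \vartheta(x)-\theta(x)-\langle a,x\rangle\ \text{ subject to}\\ \vartheta_t(x)\le 0,\ \ t\in T,\ \text{ and }\ x\in\Theta,\end{cases}\tag{$P_a$}$$

where $X$ is a locally convex Hausdorff space, $T$ is an arbitrary index set, and the parameter $a\in X^*$ is called a *tilt*. Our *standing assumptions* are as follows. The functions $\vartheta,\vartheta_t\colon X\to(-\infty,\infty]$ are proper, convex and lower semicontinuous (l.s.c.). The function $\theta\colon X\to\mathbb R$ is convex and l.s.c. The set $\Theta$ is closed and convex, and the feasible set $\Xi$ meets $\operatorname{dom}\vartheta$. The constraints are never perturbed.

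Let $\widetilde{\mathbb R}^T_+$ be the cone of nonnegative, finitely supported families $\lambda=(\lambda_t)_{t\in T}$. For $\bar x\in\Xi\cap\operatorname{dom}\vartheta$ and $\varepsilon\ge0$ put

$$R_\varepsilon(\bar x):=\bigcup\Big\{\partial_\eta\vartheta(\bar x)+\sum_{t\in\operatorname{supp}\lambda}\lambda_t\partial_{\varepsilon_t}\vartheta_t(\bar x)+N_\nu(\bar x;\Theta)\Big\},\tag{1.1}$$

where the union is over all $\lambda\in\widetilde{\mathbb R}^T_+$ and $\eta,\nu,\varepsilon_t\ge0$ such that $\eta+\sum_t\lambda_t[\varepsilon_t-\vartheta_t(\bar x)]+\nu=\varepsilon$.

Dinh, Mordukhovich and Nghia [7, Theorem 3.2] showed that their *closedness qualification condition* (CQC) is equivalent to the exactness, at every dual vector, of a formula for the conjugate of $\vartheta+\delta(\cdot;\Xi)$. Combining this with the criterion of Hiriart-Urruty [13], they proved in [7, Theorem 5.1] that, under the CQC, $\bar x$ is a global minimizer of $(P_a)$ if and only if

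$$a+\partial_\varepsilon\theta(\bar x)\subset R_\varepsilon(\bar x)\tag{1.2}$$

for all $\varepsilon\ge0$. We call this family of inclusions the *multiplier rule*.

Later work identified qualification conditions that are necessary and sufficient for duality and for rules of this kind. See [11] for convex programs, [12, 19] for DC programs, and [6] for closedness at one dual vector at a time. Another approach goes through the calculus of supremum functions. It is developed in [4, 5] for programs with DC constraints and in [2, 3] for convex programs.

To our knowledge, these results do not say *how often* the rule (1.2) fails when the CQC fails. The difficulty is that (1.2) uses the conjugate formula at every point of $a+\operatorname{dom}\theta^*$, and this set may be the whole dual space. A single bad dual vector could therefore, a priori, spoil every tilt. We show that this does not happen.

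- **A quantitative form of [7, Theorem 5.1] with no qualification condition** (Theorem 3.2). Suppose that $\operatorname{dom}\theta^*$ lies in a finite-dimensional subspace $Y\subset X^*$, which is automatic for $X=\mathbb R^n$. Then the tilts in $Y$ for which the rule fails have outer measure at most that of the vectors in $Y$ at which the conjugate formula fails. The same is true when the multipliers are restricted to any convex set.

- **The weakest qualification condition for almost all tilts** (Theorem 4.3). For $X=\mathbb R^n$, the rule holds for every $\theta$ and almost every $a$ if and only if a condition of Abadie type holds outside a set of Monge–Ampère measure zero.

- **Bounded multipliers** (Theorem 5.3). Under this condition and for almost every $a\in\mathbb R^n$, one bound on $\sum_t\lambda_t$ serves all $\varepsilon$-subgradients with $\varepsilon$ in a bounded interval. This adds to the conclusion of [7] even when the CQC holds.

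- **The rule for $\varepsilon>0$** (Corollary 5.2). For $X=\mathbb R^n$, these inclusions characterize global optimality with no qualification condition, outside a set of tilts of Hausdorff dimension at most $n-1$.

The closest results on generic behavior concern nondegeneracy of minimizers. Larman's theorem [15] on faces of convex bodies was used by Pataki and Tunçel [18] for conic linear programs, and by Drusvyatskiy and Lewis [9] for convex and lower-$C^2$ functions. Semialgebraic problems are treated in [8]. General DC programs belong to none of these classes. We use the convex case of [9] and extend its nondegeneracy conclusion to all local minimizers of DC programs in $\mathbb R^n$.

The price of giving up the CQC is an exceptional set of tilts, and the examples show that this price cannot be avoided. When $\operatorname{dom}\theta^*$ is infinite-dimensional we obtain only Theorem 5.1 and Corollary 5.2(ii), where $\Theta$ is weakly compact.

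Section 2 puts the multiplier rule in dual form. Section 3 proves the measure estimate. Section 4 compares qualification conditions, Section 5 derives the optimality conditions, and Section 6 contains examples.

Our notation follows [7, 22]. We write $\operatorname{co}$, $\operatorname{cone}$ and $\operatorname{ri}$ for the convex hull, the convex conic hull (containing $0$) and the relative interior. In a Euclidean space, $\mathbb B_r$ is the closed ball of radius $r$ about the origin and $\operatorname{vol}$ is the *outer* Lebesgue measure. Outer measure is needed because $T$ carries no structure.

## 2 Basic Definitions and Preliminaries

For a proper function $g$ on $X$, let $g^*(y):=\sup_x[\langle y,x\rangle-g(x)]$. For $\bar x\in\operatorname{dom}g$ and $\varepsilon\ge 0$, let

$$\partial_\varepsilon g(\bar x):=\{y\in X^*\mid g^*(y)+g(\bar x)-\langle y,\bar x\rangle\le\varepsilon\},\qquad \partial g:=\partial_0g.$$

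The indicator function of $\Theta$ is $\delta(\cdot;\Theta)$, and $N_\varepsilon(\bar x;\Theta)$ is its $\varepsilon$-subdifferential, with $N:=N_0$. As in [14],

$$\operatorname{epi}g^*=\{(y,\langle y,\bar x\rangle-g(\bar x)+\varepsilon)\mid \varepsilon\ge0,\ y\in\partial_\varepsilon g(\bar x)\}.\tag{2.1}$$

Throughout the paper

$$f:=\vartheta+\delta(\cdot;\Xi),\qquad \varphi:=f-\theta .$$

The optimal value of $(P_a)$ is $-\varphi^*(a)$, and minimizers are understood to lie in $\operatorname{dom}f$. Writing $\theta=\theta^{**}$ and exchanging two suprema gives the Toland–Singer formula (see [20])

$$\varphi^*(a)=\sup_{s\in\operatorname{dom}\theta^*}\big[f^*(a+s)-\theta^*(s)\big].\tag{2.2}$$

Let $\Lambda\subset\widetilde{\mathbb R}^T_+$ be a nonempty *convex* set of admissible multipliers. For instance, $\Lambda$ may prescribe a bound on $\sum_t\lambda_t$ or a finite set containing the support. Denote by $R_\varepsilon(\bar x;\Lambda)$ the union (1.1) restricted to $\lambda\in\Lambda$, and put

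$$C_\lambda:=\operatorname{epi}\vartheta^*+\sum_{t\in\operatorname{supp}\lambda}\lambda_t\operatorname{epi}\vartheta_t^*+\operatorname{epi}\delta^*(\cdot;\Theta),\qquad C(\Lambda):=\bigcup_{\lambda\in\Lambda}C_\lambda .$$

Convexity of the epigraphs gives

$$(1-\tau)C_\lambda+\tau C_{\lambda'}=C_{(1-\tau)\lambda+\tau\lambda'},\qquad 0<\tau<1.\tag{2.3}$$

Hence $C(\Lambda)$ is convex. It is also *upward closed*, that is, stable under addition of $\{0\}\times\mathbb R_+$.

We omit $\Lambda$ from the notation when $\Lambda=\widetilde{\mathbb R}^T_+$. By [7, (3.5)], the weak\* closure of $C$ is

$$\operatorname{cl}^*C=\operatorname{epi}f^*.\tag{2.4}$$

The CQC of [7] requires that $C$ be weak\* closed.

**Lemma 2.1 (dual form of the multiplier rule).** *Let $\bar x\in\operatorname{dom}f$ and $a\in X^*$.*

**(i)** *For $\varepsilon\ge0$, we have $y\in R_\varepsilon(\bar x;\Lambda)$ if and only if $(y,\langle y,\bar x\rangle-f(\bar x)+\varepsilon)\in C(\Lambda)$. In particular, $R_\varepsilon(\bar x;\Lambda)$ is a convex subset of $\partial_\varepsilon f(\bar x)$.*

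**(ii)** *If (1.2) holds for all $\varepsilon>0$, then $\bar x$ is a global minimizer of $(P_a)$.*

**(iii)** *Let $\bar x$ be a global minimizer of $(P_a)$. Then $a+\partial_\varepsilon\theta(\bar x)\subset R_\varepsilon(\bar x;\Lambda)$ for all $\varepsilon\ge0$ if and only if*

$$\big(a+s,\ \theta^*(s)+\varphi^*(a)\big)\in C(\Lambda)\quad\text{for all }s\in\operatorname{dom}\theta^*.\tag{2.5}$$

**Proof.** Apply (2.1) to each summand of $C_\lambda$. The points of $C_\lambda$ are then exactly the pairs

$$\Big(y,\ \langle y,\bar x\rangle-\vartheta(\bar x)+\eta+\sum_t\lambda_t[\varepsilon_t-\vartheta_t(\bar x)]+\nu\Big)$$

with $\eta,\nu,\varepsilon_t\ge0$ and $y$ in the set in braces in (1.1). This proves (i).

For $s\in\operatorname{dom}\theta^*$ put $e(s):=\theta^*(s)+\theta(\bar x)-\langle s,\bar x\rangle\ge0$. Then $s\in\partial_\varepsilon\theta(\bar x)$ exactly when $\varepsilon\ge e(s)$. By (i), $a+s\in R_\varepsilon(\bar x;\Lambda)$ if and only if $C(\Lambda)$ contains the point

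$$z(s,\varepsilon):=\big(a+s,\ \theta^*(s)+\langle a,\bar x\rangle-\varphi(\bar x)+\varepsilon-e(s)\big).\tag{2.6}$$

Under the assumption of (ii), we let $\varepsilon\downarrow e(s)$ and use $C\subset\operatorname{epi}f^*$ to get

$$f^*(a+s)-\theta^*(s)\le\langle a,\bar x\rangle-\varphi(\bar x).$$

By (2.2), $\bar x$ is a global minimizer.

In (iii) we have $\langle a,\bar x\rangle-\varphi(\bar x)=\varphi^*(a)$. The claim follows from (2.6) because $C(\Lambda)$ is upward closed. △

We also use two published theorems on convex functions.

**(F1)** (Drusvyatskiy and Lewis [9], based on [15].) For a proper convex function $g$ on $\mathbb R^n$, the set $\bigcup_x[\partial g(x)\setminus\operatorname{ri}\partial g(x)]$ is Lebesgue null.

**(F2)** (Zajíček [21].) For a continuous convex function on an open convex subset of a separable Banach space, the points of Gâteaux nondifferentiability are covered by countably many Lipschitz hypersurfaces.

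## 3 Closedness Defect and Exceptional Tilts for Infinite Programs

This section compares the failure of the CQC with the failure of the multiplier rule.

**Definition 3.1 (closedness defect and exceptional tilts).** *The* CLOSEDNESS DEFECT *is the set*

$$D(\Lambda):=\{y\in\operatorname{dom}f^*\mid (y,f^*(y))\notin C(\Lambda)\}.$$

*The set $E(\theta,\Lambda)$ of* EXCEPTIONAL TILTS *consists of all $a\in X^*$ such that $(P_a)$ has a global minimizer $\bar x$ with $a+\partial_\varepsilon\theta(\bar x)\not\subset R_\varepsilon(\bar x;\Lambda)$ for some $\varepsilon\ge0$.*

Thus $D$ is the set of dual vectors at which the conjugate formula of [7, Theorem 3.2(ii)] fails. It does not depend on $\theta$, and by (2.4) it is empty exactly when the CQC holds. By Lemma 2.1(ii), for $a\notin E(\theta,\Lambda)$ the rule with multipliers in $\Lambda$ is necessary and sufficient for global optimality.

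In this language, [7, Theorem 5.1] says that $D=\emptyset$ implies $E(\theta)=\emptyset$. The same reasoning gives $E(\theta)\subset D-\operatorname{dom}\theta^*$. For a positive definite quadratic $\theta$ on $\mathbb R^n$, this inclusion carries no information once $D\ne\emptyset$. The following theorem is the main result of the paper.

**Theorem 3.2 (measure of the exceptional tilts).** *Let $Y\subset X^*$ be a finite-dimensional subspace containing $\operatorname{dom}\theta^*$, equipped with a Euclidean structure. For every nonempty convex set $\Lambda\subset\widetilde{\mathbb R}^T_+$ we have*

$$\operatorname{vol}\big(E(\theta,\Lambda)\cap Y\big)\le\operatorname{vol}\big(D(\Lambda)\cap Y\big).\tag{3.1}$$

*More generally, for every measurable set $W\subset Y$,*

$$\operatorname{vol}\{a\in E(\theta,\Lambda)\cap Y\mid a+\operatorname{dom}\theta^*\subset W\}\le\operatorname{vol}\big(D(\Lambda)\cap W\big).\tag{3.2}$$

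*Both estimates are equalities when $X=Y=\mathbb R^n$ and $\theta=0$.*

A subspace $Y$ as in the theorem exists whenever $\theta$ depends on finitely many continuous linear functionals. This includes the polyhedral functions of [7, Section 7].

To prove the theorem, we move the exceptional tilts into a slight enlargement of $D(\Lambda)$ by injective piecewise translations. The idea that displacements generated by convex functions do not lose volume is familiar from mass transport [17]. We need it in the following elementary form.

**Lemma 3.3 (piecewise translations generated by a convex function).** *Let $h\colon\mathbb R^m\to\mathbb R$ be convex, and let $s_1,\dots,s_k\in\mathbb R^m$ and $b_1,\dots,b_k\in\mathbb R$. Let $i(a)$ be the least index maximizing $h(a+s_i)-b_i$, and put $\Phi(a):=a+s_{i(a)}$. Then $\Phi$ is injective. For every measurable set $U$, the set $\Phi^{-1}(U)$ is measurable and $\operatorname{vol}\Phi^{-1}(U)\le\operatorname{vol}U$.*

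**Proof.** Suppose that $\Phi(a)=\Phi(a')=y$ with $i:=i(a)<j:=i(a')$, and put $d:=s_j-s_i$. The choice of the two indices gives

$$h(y)-b_i\ge h(y+d)-b_j,\qquad h(y)-b_j>h(y-d)-b_i .$$

Adding these inequalities yields $2h(y)>h(y+d)+h(y-d)$, which contradicts convexity. Thus $\Phi(a)=\Phi(a')$ forces $i(a)=i(a')$, and hence $a=a'$.

The Borel sets $\{a\mid i(a)=i\}$ partition $\mathbb R^m$. On each of them $\Phi$ is a translation, and their images are disjoint. This proves the last assertion. △

**Lemma 3.4 (comparison principle).** *Let $g\colon\mathbb R^m\to(-\infty,\infty]$ be convex, let $H\subset\mathbb R^m\times\mathbb R$ be convex and upward closed, and let $\beta$ be a real function on a nonempty set $S\subset\mathbb R^m$. Put*

$$p(a):=\sup_{s\in S}[g(a+s)-\beta(s)],\qquad M:=\{y\in\operatorname{dom}g\mid (y,g(y))\notin H\}.$$

*Given a measurable set $W$, let $A$ consist of all $a$ such that $p(a)<\infty$, $a+S\subset W$, and*

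$$\big(a+s,\ \beta(s)+p(a)\big)\notin H\quad\text{for some }s\in S.\tag{3.3}$$

*Then $\operatorname{vol}A\le\operatorname{vol}(M\cap W)$.*

**Proof.** For $r\in\mathbb N$, let $A_r$ be the set of $a\in A\cap\mathbb B_r$ for which (3.3) holds with some $s\in S\cap\mathbb B_r$. These sets increase to $A$, and outer Lebesgue measure is continuous along increasing sequences. It therefore suffices to prove

$$\operatorname{vol}A_r\le\operatorname{vol}O+\gamma$$

for every $r$ with $A_r\neq\emptyset$, every open set $O\supset M\cap W$ of finite measure, and every $\gamma>0$.

We first replace $H$ by a closed subset. The boundary of the convex set $\operatorname{dom}g$ is null. By inner regularity there is a compact set

$$G\subset(\mathbb B_{2r}\cap W\cap\operatorname{int}\operatorname{dom}g)\setminus O$$

such that the measurable set $U:=(\mathbb B_{2r}\cap W\cap\operatorname{dom}g)\setminus G$ satisfies $\operatorname{vol}U\le\operatorname{vol}O+\gamma$.

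The function $g$ is continuous on $G$, and $G\cap M=\emptyset$. Hence the convex hull of the graph of $g|_G$ is a compact subset of $H$. Adding $\{0\}\times\mathbb R_+$ to it, we obtain the epigraph of an l.s.c. convex function $h$ with

$$\operatorname{epi}h\subset H\quad\text{and}\quad h\le g\ \text{ on }G.\tag{3.4}$$

If $G=\emptyset$, then $h\equiv\infty$.

Choose finite convex functions $h_k$ increasing pointwise to $h$. We may take $h_k(y):=\inf_u[h(u)+k\|y-u\|]$ if $G\ne\emptyset$, and $h_k\equiv k$ otherwise. Choose also points $s_i\in S\cap\mathbb B_r$ such that the pairs $(s_i,\beta(s_i))$, $i\in\mathbb N$, are dense in the graph of $\beta$ over $S\cap\mathbb B_r$. Let $\Phi_k$ be the map of Lemma 3.3 built from $h_k$, the points $s_1,\dots,s_k$ and the numbers $b_i:=\beta(s_i)$.

Fix $a\in A_r$, and take $s\in S\cap\mathbb B_r$ as in (3.3). By (3.4), $h(a+s)-\beta(s)>p(a)$. The same inequality then holds for some $h_l$. Since $h_l$ is continuous, there is an index $i$ with

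$$h_l(a+s_i)-\beta(s_i)>p(a).$$

Let $k\ge\max\{l,i\}$ and write $y:=\Phi_k(a)=a+s_j$. The maximality of $j$ and the definition of $p$ give

$$h_k(y)-\beta(s_j)>p(a)\ge g(y)-\beta(s_j).$$

Thus $g(y)<h_k(y)\le h(y)$. It follows that $y\in\operatorname{dom}g$ and, by (3.4), that $y\notin G$. Also $y\in\mathbb B_{2r}\cap W$. Therefore $\Phi_k(a)\in U$ for all large $k$.

We have shown that $A_r\subset\bigcup_l\bigcap_{k\ge l}\Phi_k^{-1}(U)$. This union is increasing, and by Lemma 3.3 each of its members has measure at most $\operatorname{vol}U$. Hence $\operatorname{vol}A_r\le\operatorname{vol}U\le\operatorname{vol}O+\gamma$. △

**Proof of Theorem 3.2.** Apply Lemma 3.4 in $Y$ with

$$g:=f^*|_Y,\qquad H:=C(\Lambda)\cap(Y\times\mathbb R),\qquad S:=\operatorname{dom}\theta^*,\qquad\beta:=\theta^*|_S .$$

Then $M=D(\Lambda)\cap Y$, and $p=\varphi^*|_Y$ by (2.2). If $a\in E(\theta,\Lambda)\cap Y$, then $(P_a)$ has a minimizer, so $p(a)<\infty$. Moreover, (3.3) holds by Lemma 2.1(iii). This proves (3.2), and (3.1) is the case $W=Y$.

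For $X=Y=\mathbb R^n$ and $\theta=0$, Lemma 2.1(iii) shows that $E(0,\Lambda)$ is the intersection of $D(\Lambda)$ with the range of $\partial f$. That range contains $\operatorname{int}\operatorname{dom}f^*$. Hence $E(0,\Lambda)$ and $D(\Lambda)$ differ by a null set. △

## 4 Relations between Almost Closedness and Abadie Qualification Conditions

In this section $X=\mathbb R^n$. Theorem 3.2 suggests the following relaxation of the CQC.

**Definition 4.1 (almost closedness qualification condition).** *The data $\vartheta$, $(\vartheta_t)_{t\in T}$, $\Theta$ satisfy the* ALMOST CLOSEDNESS QUALIFICATION CONDITION *(ACQC) if $\operatorname{vol}D=0$.*

To describe the ACQC through exact subgradients, put

$$Z:=\{x\in\operatorname{dom}f\mid \operatorname{cl}R_0(x)\ne\partial f(x)\},\qquad \partial f(Z):=\bigcup_{x\in Z}\partial f(x).$$

Outside $Z$, the subdifferential sum rule of [7, Corollary 3.3] holds *up to closure*. The number $\operatorname{vol}\partial f(Z)$ is the outer Monge–Ampère measure of $Z$ associated with $f$.

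We first transfer the comparison principle to local minimizers.

**Lemma 4.2 (local minimizers and null sets of subgradients).** *Let $L\subset\mathbb R^n$ be a null set. For almost every $a$, each local minimizer $\bar x$ of $(P_a)$ satisfies*

$$a+\partial\theta(\bar x)\subset\operatorname{co}\big(\partial f(\bar x)\setminus L\big).$$

**Proof.** Every local minimizer lies in the interior of a closed ball, with rational center and radius, on which it is a global minimizer. It is thus enough to treat one such ball $B$ meeting $\operatorname{dom}f$. Put $f_B:=f+\delta(\cdot;B)$ and $g:=f_B^*$. The function $g$ is finite. Let

$$H:=\operatorname{co}\{(y,g(y))\mid y\notin L\}+\{0\}\times\mathbb R_+ .$$

Apply Lemma 3.4 with $S=\operatorname{dom}\theta^*$, $\beta=\theta^*|_S$ and $W=\mathbb R^n$. Here $M\subset L$, and $p=(f_B-\theta)^*$ is finite. So, for almost every $a$,

$$(a+s,\ \theta^*(s)+p(a))\in H\quad\text{for all }s\in\operatorname{dom}\theta^*.\tag{4.1}$$

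Fix such an $a$. Let $\bar x\in\operatorname{int}B$ minimize $f_B-\theta-\langle a,\cdot\rangle$, and let $s\in\partial\theta(\bar x)$. Then

$$\theta^*(s)+p(a)=\langle a+s,\bar x\rangle-f(\bar x).$$

By (4.1), $a+s=\sum_i\alpha_iy_i$ is a convex combination with $\alpha_i>0$, $y_i\notin L$, and

$$\sum_i\alpha_i\big[g(y_i)+f(\bar x)-\langle y_i,\bar x\rangle\big]\le0 .$$

Each bracket is nonnegative by the Fenchel inequality, so each is zero. Hence $y_i\in\partial f_B(\bar x)=\partial f(\bar x)$. △

The next theorem is the counterpart for the ACQC of the characterization of the CQC in [7, Theorem 3.2].

**Theorem 4.3 (characterizations of the ACQC).** *Let $X=\mathbb R^n$, and fix $\vartheta$, $(\vartheta_t)_{t\in T}$ and $\Theta$. The following are equivalent:*

**(i)** *The ACQC holds.*

**(ii)** *For every convex $\theta\colon\mathbb R^n\to\mathbb R$, the set $E(\theta)$ is null.*

**(iii)** *The set $\partial f(Z)$ is null.*

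**(iv)** *For every convex $\theta\colon\mathbb R^n\to\mathbb R$ and almost every $a$, each local minimizer $\bar x$ of $(P_a)$ satisfies*

$$a+\partial\theta(\bar x)\subset\operatorname{ri}R_0(\bar x)=\operatorname{ri}\partial f(\bar x).\tag{4.2}$$

**Proof.** The implication **(i)⟹(ii)** is Theorem 3.2.

To prove **(ii)⟹(iii)**, consider the integers $k\ge1$ for which $\mathbb B_k$ meets $\operatorname{dom}f^*$, and put

$$f_k(x):=\sup_{\|v\|\le k}[\langle v,x\rangle-f^*(v)],\qquad\theta_k:=(1-1/k)f_k .$$

These functions are finite and convex, and $f_k\le f$. If $v\in\partial f(x)\cap\mathbb B_k$, then $f_k(x)=f(x)$ and $v\in\partial f_k(x)$.

By (ii), almost every $y$ satisfies $y/k\notin E(\theta_k)$ for all these $k$. Fix such a $y$, a point $x$ with $y\in\partial f(x)$, and any $v\in\partial f(x)$. For $k\ge\max\{\|y\|,\|v\|\}$, the point $x$ minimizes both summands on the right-hand side of

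$$f-\theta_k-\langle y/k,\cdot\rangle=(1-1/k)(f-f_k)+(1/k)\big(f-\langle y,\cdot\rangle\big).$$

The multiplier rule with $\varepsilon=0$ now gives $y/k+(1-1/k)v\in R_0(x)$. Letting $k\to\infty$, we get $v\in\operatorname{cl}R_0(x)$. Thus $x\notin Z$, and so $y\notin\partial f(Z)$.

To prove **(iii)⟹(iv)**, let $L$ be the union of $\partial f(Z)$ and the null set given by (F1) for $f$. By Lemma 4.2, for almost every $a$ each local minimizer $\bar x$ satisfies

$$a+\partial\theta(\bar x)\subset\operatorname{co}(\partial f(\bar x)\setminus L)\subset\operatorname{ri}\partial f(\bar x).$$

Since $\partial\theta(\bar x)\neq\emptyset$, we have $\partial f(\bar x)\not\subset L$, and therefore $\bar x\notin Z$. The convex set $R_0(\bar x)$ then has the same relative interior as its closure $\partial f(\bar x)$.

Finally, for **(iv)⟹(i)** take $\theta=0$. Every $y\in\operatorname{int}\operatorname{dom}f^*$ belongs to some $\partial f(x)$. For almost every such $y$, (iv) gives $y\in R_0(x)$. By Lemma 2.1(i), this means that $(y,f^*(y))\in C$. The rest of $\operatorname{dom}f^*$ is null. △

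The equivalence of (i) and (iii) involves convex data only. It is closely related to (F1) and to the disintegration of Lebesgue measure along the faces of a convex function in [1]. The new content of Theorem 4.3 is the passage to an arbitrary convex $\theta$ in (ii) and (iv).

We now turn to conditions on the constraints alone. For $x\in\Xi$ let

$$Q(x):=N(x;\Theta)+\operatorname{cone}\bigcup\{\partial\vartheta_t(x)\mid t\in T,\ \vartheta_t(x)=0\}.$$

The *Abadie constraint qualification* (cf. [16]) requires that $N(x;\Xi)=\operatorname{cl}Q(x)$ for all $x\in\Xi$. Without the closure, this is the locally Farkas–Minkowski condition [7, (4.3)], which follows from the Farkas–Minkowski condition by [7, Corollary 3.6].

**Corollary 4.4 (the weakest constraint qualification for almost all tilts).** *For a consistent constraint system in $\mathbb R^n$, the Abadie constraint qualification holds if and only if the exceptional tilts form a null set for every pair of convex functions $\vartheta,\theta\colon\mathbb R^n\to\mathbb R$.*

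**Proof.** For finite $\vartheta$ we have $R_0(x)=\partial\vartheta(x)+Q(x)$ and $\partial f(x)=\partial\vartheta(x)+N(x;\Xi)$. The Abadie condition thus gives $Z=\emptyset$, and Theorem 4.3 applies.

If the Abadie condition fails at $\bar x$, then after scaling there is $y\in N(\bar x;\Xi)$ with $\operatorname{dist}(y,Q(\bar x))>2$. Take $\vartheta:=\|\cdot-\bar x\|$ and $\theta:=0$. Every $a\in y+\mathbb B_1$ belongs to $\partial f(\bar x)$ but not to $R_0(\bar x)=\mathbb B_1+Q(\bar x)$. Hence $y+\mathbb B_1\subset E(0)$. △

## 5 Optimality Conditions for DC Infinite and Semi-Infinite Programs

We begin with a fixed tilt and locate the pairs $(\varepsilon,s)$ at which the rule fails. The proof combines the standard fact that compactness excludes duality gaps (see [22]) with the correspondence between primal and dual solutions in Toland duality [20].

**Theorem 5.1 (only the solution set needs qualification).** *Let $\bar x$ be a global minimizer of $(P_a)$, and assume one of the following:*

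**(A1)** *$\Theta$ is weakly compact.*

**(A2)** *$X=\mathbb R^n$ and $\varphi-\langle a,\cdot\rangle$ has bounded sublevel sets.*

*Let $\varepsilon\ge0$ and $s\in\partial_\varepsilon\theta(\bar x)$. Then $a+s\notin R_\varepsilon(\bar x)$ if and only if $(P_a)$ has a global minimizer $u$ such that*

$$s\in\partial\theta(u),\qquad\varepsilon=\theta(\bar x)-\theta(u)-\langle s,\bar x-u\rangle,\tag{5.1}$$

*and $a+s\notin R_0(u)$.*

*Consequently, (1.2) holds for all $\varepsilon\ge0$ if and only if $a+\partial\theta(u)\subset R_0(u)$ at every global minimizer $u$. If $\bar x$ is the only global minimizer, then (1.2) holds for all $\varepsilon>0$.*

**Proof.** Equip $X^*$ with the Mackey topology $\tau(X^*,X)$, for which convex sets have the same closures as for the weak\* topology. Put $y:=a+s$. We claim that

$$f^*\text{ is finite and continuous at }y,\quad\text{and}\quad\operatorname{int}C=\operatorname{int}\operatorname{epi}f^*.\tag{5.2}$$

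Under (A1), the function $\delta^*(\cdot;\Theta)$ is finite and Mackey continuous, and $C$ contains a translate of its epigraph. Together with (2.4), this gives (5.2).

Under (A2), the inequality $f-\langle y,\cdot\rangle\ge\varphi-\langle a,\cdot\rangle-\theta^*(s)$ shows that $f-\langle y,\cdot\rangle$ has bounded sublevel sets. Hence $y\in\operatorname{int}\operatorname{dom}f^*$. In finite dimensions a convex set has the same interior as its closure, so (5.2) holds again.

By (5.2), $f^*$ has a subgradient $u\in X$ at $y$; equivalently, $y\in\partial f(u)$. Write the point $z(s,\varepsilon)$ of (2.6) as $(y,\rho)$. By (2.2),

$$f^*(y)\le\theta^*(s)+\varphi^*(a)\le\theta^*(s)+\varphi^*(a)+\varepsilon-e(s)=\rho .$$

Suppose that $z(s,\varepsilon)\notin\operatorname{int}C$. By (5.2), both inequalities are equalities. Thus $\varepsilon=e(s)$ and

$$\varphi^*(a)=\langle a,u\rangle-f(u)+\langle s,u\rangle-\theta^*(s)\le\langle a,u\rangle-\varphi(u)\le\varphi^*(a).$$

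Hence $u$ is a global minimizer satisfying (5.1).

On the other hand, any global minimizer $u$ satisfying (5.1) gives $z(s,\varepsilon)=(y,\langle y,u\rangle-f(u))$. For such a point $u$, Lemma 2.1(i) shows that $y\in R_\varepsilon(\bar x)$ if and only if $y\in R_0(u)$. These two observations prove the first assertion.

The second assertion follows because each $s\in\partial\theta(u)$ belongs to $\partial_\varepsilon\theta(\bar x)$ for the number $\varepsilon$ in (5.1). If $\bar x$ is the only global minimizer, then (5.1) forces $\varepsilon=0$. In that case we have proved that

$$z(s,\varepsilon)\in\operatorname{int}C\quad\text{for all }\varepsilon>0\text{ and }s\in\partial_\varepsilon\theta(\bar x),\tag{5.3}$$

which gives the last assertion. △

Let $E_+(\theta)$ be the set of tilts for which (1.2) fails at some global minimizer for some $\varepsilon>0$. By Lemma 2.1(ii), for $a\notin E_+(\theta)$ the inclusions (1.2) with $\varepsilon>0$ characterize global optimality.

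**Corollary 5.2 (qualification-free optimality conditions).**

**(i)** *If $X=\mathbb R^n$, then $E_+(\theta)$ has Hausdorff dimension at most $n-1$.*

**(ii)** *If $X$ is a separable reflexive Banach space, $\Theta$ is bounded, and $\theta$ is bounded above on $\Theta$, then $E_+(\theta)$ is covered by countably many Lipschitz hypersurfaces.*

**Proof.** Each global minimizer of $(P_a)$ is a subgradient of the convex function $\varphi^*$ at $a$. So there is at most one when $\varphi^*$ is Gâteaux differentiable at $a$, and none when $a\notin\operatorname{dom}\varphi^*$.

In (i), let $a\in\operatorname{int}\operatorname{dom}\varphi^*$. Then $\varphi^*\le c$ on some ball $a+\mathbb B_\gamma$ with $\gamma>0$. Hence $\varphi(x)-\langle a,x\rangle\ge\gamma\|x\|-c$, and (A2) holds. By Theorem 5.1, $E_+(\theta)$ is contained in the union of the boundary of $\operatorname{dom}\varphi^*$ and the set of interior points where $\varphi^*$ is not differentiable. Both sets have dimension at most $n-1$, the second by (F2).

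In (ii), condition (A1) holds and $\varphi^*$ is finite and Lipschitz on the separable space $X^*$. Theorem 5.1 and (F2) give the result. △

Under the ACQC we can include $\varepsilon=0$ and bound the multipliers as well. For $\kappa\ge0$ put

$$\Lambda_\kappa:=\Big\{\lambda\in\widetilde{\mathbb R}^T_+\ \Big|\ \sum_t\lambda_t\le\kappa\Big\}.$$

**Theorem 5.3 (necessary and sufficient optimality conditions with bounded multipliers).** *Let $X=\mathbb R^n$, and let the ACQC hold. Then, for almost every $a$, the following are equivalent for each $\bar x\in\Xi\cap\operatorname{dom}\vartheta$:*

**(i)** *$\bar x$ is a global minimizer of $(P_a)$.*

**(ii)** *Inclusion (1.2) holds for all $\varepsilon\ge0$.*

**(iii)** *For every $\bar\varepsilon\ge0$ there is $\kappa\ge0$ such that $a+\partial_\varepsilon\theta(\bar x)\subset R_\varepsilon(\bar x;\Lambda_\kappa)$ for all $\varepsilon\in[0,\bar\varepsilon]$.*

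**Proof.** The implications (iii)⟹(ii)⟹(i) hold for every $a$, by Lemma 2.1(ii). To prove (i)⟹(iii), consider the Borel sets

$$M_k:=\{y\in\operatorname{dom}f^*\mid (y,f^*(y))\notin\operatorname{cl}C(\Lambda_k)\},\qquad k\in\mathbb N.$$

They decrease, and their intersection lies in the null set $D$. Hence $\operatorname{vol}(M_k\cap\mathbb B_{2r})\to0$ as $k\to\infty$, for every $r$.

Let $r\in\mathbb N$ be such that $S:=\operatorname{dom}\theta^*\cap\mathbb B_r$ is nonempty. Apply Lemma 3.4 with $g=f^*$, $H=\operatorname{cl}C(\Lambda_k)$, $\beta=\theta^*|_S$ and $W=\mathbb B_{2r}$. Since $p\le\varphi^*$ and $H$ is upward closed, the points $a\in\mathbb B_r\cap\operatorname{dom}\varphi^*$ that violate

$$(a+s,\ \theta^*(s)+\varphi^*(a))\in\operatorname{cl}C(\Lambda_k)\quad\text{for all }s\in\operatorname{dom}\theta^*\cap\mathbb B_r\tag{5.4}$$

form a set of outer measure at most $\operatorname{vol}(M_k\cap\mathbb B_{2r})$. Those violating (5.4) for every $k$ thus form a null set.

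It follows that almost every $a\in\operatorname{dom}\varphi^*$ has the following three properties, the third by Theorem 4.3:

- for every large integer $r$, condition (5.4) holds with some $k$;
- $a\in\operatorname{int}\operatorname{dom}\varphi^*$, and $\varphi^*$ is differentiable at $a$;
- (4.2) holds at every local minimizer of $(P_a)$.

Fix such an $a$, a global minimizer $\bar x$, and $\bar\varepsilon\ge0$. As in Corollary 5.2, (A2) holds and $\bar x$ is the only global minimizer, so (5.3) applies. Since $\theta$ is finite, $\partial_{\bar\varepsilon}\theta(\bar x)$ is bounded. Choose a large $r$ with $\partial_{\bar\varepsilon}\theta(\bar x)\subset\mathbb B_r$, and then $k$ as in (5.4).

Let $0<\varepsilon\le\bar\varepsilon$, $s\in\partial_\varepsilon\theta(\bar x)$ and $z:=z(s,\varepsilon)$. By (5.4) and upward closedness, $z\in\operatorname{cl}C(\Lambda_k)$. By (5.3), $z$ is interior to a simplex with vertices in $C$. Hence $z\in\operatorname{int}C(\Lambda_l)$ for some $l$, which may depend on $z$. Choose $\tau\in(0,1)$ with $\tau l\le1$. The sum of an open set and another set does not change when the latter is replaced by its closure, so (2.3) gives

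$$z\in(1-\tau)\operatorname{cl}C(\Lambda_k)+\tau\operatorname{int}C(\Lambda_l)\subset(1-\tau)C(\Lambda_k)+\tau C(\Lambda_l)\subset C(\Lambda_{k+1}).$$

Therefore $a+s\in R_\varepsilon(\bar x;\Lambda_{k+1})$.

It remains to treat $\varepsilon=0$. By (4.2), the compact set $a+\partial\theta(\bar x)$ lies in $\operatorname{ri}R_0(\bar x)$. It is thus contained in the convex hull of finitely many points of $R_0(\bar x)$. These points belong to the convex set $R_0(\bar x;\Lambda_{k'})$ for some $k'$. So (iii) holds with $\kappa:=\max\{k+1,k'\}$. △

By the proof of Corollary 4.4, Theorem 5.3 applies whenever $\vartheta$ is finite and the constraints satisfy the Abadie condition.

## 6 Examples

The first example separates the ACQC from the other qualification conditions.

**Example 6.1 (the ACQC holds while the CQC and the Abadie condition fail).** Let $\Theta=\mathbb R^2$, $\vartheta=0$, and $\vartheta_t(x):=tx_1+(1-t)x_2$ for $t\in(0,1)$. Then $\Xi=\mathbb R^2_-$ and

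$$C=\big((0,\infty)^2\cup\{0\}\big)\times\mathbb R_+ .$$

The defect $D$ consists of two open half-axes, so it is null but not empty. The Abadie condition fails at $(0,-1)$, where no constraint is active.

The next two examples concern the size of the exceptional sets.

**Example 6.2 (the bound $n-1$ in Corollary 5.2 is attained).** Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{n-1}$. Take $\Theta=\mathbb R^n$, $\vartheta(x):=\|x'\|^2/2$, $\theta(x):=x_1^2$, and the single constraint $(\max\{|x_1|-1,0\})^2\le0$.

For $a=(0,a')$ the global minimizers are $\bar x=(1,a')$ and $u=(-1,a')$. We have $R_0(u)=\{(0,a')\}$, whereas $a+\nabla\theta(u)=(-2,a')$. By Theorem 5.1, inclusion (1.2) fails for $\varepsilon=4$. Hence $E_+(\theta)$ contains a hyperplane.

**Example 6.3 (the null set in Corollary 4.4 can have full Hausdorff dimension).** Let $q\colon\mathbb R\to\mathbb R$ be bounded and continuous, with a graph of Hausdorff dimension $2$. Such a function is obtained by joining, on disjoint intervals, rescaled functions whose graphs have dimensions tending to $2$; see [10]. Put

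$$F(x_1,x_2):=\max_{\sigma\in\mathbb R}\,[2\sigma x_1-\sigma^2+q(\sigma)x_2],\qquad\Omega:=\{x\in\mathbb R^3\mid x_2\ge0,\ x_3\ge F(x_1,x_2)\}.$$

Take $\vartheta=\theta=0$, $\Theta=\mathbb R^3$, and

$$T:=\bigcup_{x\in\Omega}\operatorname{ri}N(x;\Omega),\qquad\vartheta_t(x):=\langle t,x\rangle-\delta^*(t;\Omega).$$

If $u\notin\Omega$ has projection $x$ onto $\Omega$, then $\vartheta_t(u)>0$ for all $t\in\operatorname{ri}N(x;\Omega)$ close to $u-x$. Thus $\Xi=\Omega$. Moreover, $Q(x)=\operatorname{cone}(T\cap N(x;\Omega))$ contains $\operatorname{ri}N(x;\Omega)$, so the Abadie condition holds.

At $(\sigma,0)$ the maximum defining $F$ is attained only at $\sigma$, and hence $\nabla F(\sigma,0)=(2\sigma,q(\sigma))$. The normal cone to $\Omega$ at $x^\sigma:=(\sigma,0,\sigma^2)$ is therefore generated by $(0,-1,0)$ and

$$a^\sigma:=(2\sigma,q(\sigma),-1).$$

Suppose that $a^\sigma\in Q(x^\sigma)$. Since $a^\sigma$ spans an extreme ray of that normal cone, a positive multiple of it belongs to $T$. So $a^\sigma\in\operatorname{ri}N(x;\Omega)$ for some $x\in\Omega$, and necessarily $x\ne x^\sigma$. The equality $\langle a^\sigma,x\rangle=\sigma^2$ shows that $x_3=F(x_1,x_2)$ and that $\sigma$ attains the maximum defining this value. If $x_2=0$, this forces $x=x^\sigma$. Hence $x_2>0$, and

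$$q(\sigma')-q(\sigma)\le\big[(\sigma'-x_1)^2-(\sigma-x_1)^2\big]/x_2\quad\text{for all }\sigma'\in\mathbb R.$$

As $q$ is bounded, $\sigma$ belongs to one of the sets

$$\Sigma_k:=\{\sigma\mid q(\sigma')-q(\sigma)\le k|\sigma'-\sigma|\ \text{ for all }\sigma'\in\mathbb R\},\qquad k\in\mathbb N.$$

The function $q$ is Lipschitz on each $\Sigma_k$. Its graph over the complement of $\bigcup_k\Sigma_k$ therefore still has dimension $2$. For $\sigma$ in this complement, all positive multiples of $a^\sigma$ belong to $E(0)$. By the product inequality for Hausdorff dimension [10], the null set $E(0)\subset\mathbb R^3$ has dimension $3$.

We next show that the CQC does not give assertion (iii) of Theorem 5.3 for every tilt.

**Example 6.4 (unbounded multipliers under the CQC).** Let $\Theta=\mathbb R^2$, $\vartheta(x):=x_2$, $\theta(x):=x_1^2/2$, and

$$\vartheta_0(x):=-x_2,\qquad\vartheta_t(x):=|t|(2tx_1-t^2-x_2)\ \text{ for }t\in\mathbb R\setminus\{0\}.$$

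Then $\Xi=\{x\mid x_2\ge x_1^2\}$. The set $C$ is a translate of $\operatorname{epi}\delta^*(\cdot;\Xi)$, so the CQC holds. For $a=0$ the only global minimizer is $\bar x=0$.

Let $\sigma>0$ and $\varepsilon:=\sigma^2/2$, so that $(\sigma,0)\in\partial_\varepsilon\theta(0)$. Any multiplier representing $(\sigma,0)$ in (1.1) satisfies $\sum_t\lambda_tt^2\ge\sigma/2$ and $\sum_t\lambda_t|t|^3\le\sigma^2/2$. Hölder's inequality gives

$$(\sigma/2)^3\le\Big(\sum_t\lambda_t\Big)(\sigma^2/2)^2 .$$

Hence $\sum_t\lambda_t\ge1/(2\sigma)$, which tends to infinity as $\varepsilon\downarrow0$.

Finally, the finite dimension of $X$ is essential in Corollary 4.4.

**Example 6.5 (the Abadie condition in a Hilbert space).** Let $X=\Theta=\ell^2$ and $\vartheta=\theta=0$, with the constraints $\pm x_k\le0$ for $k\in\mathbb N$. Then $\Xi=\{0\}$, and $Q(0)$ is the dense subspace of finitely supported sequences. The Abadie condition holds, yet every tilt with infinite support is exceptional.
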